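# Worst-case limits on separating wear from transient stress in the latent state hazard model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The latent state hazard model of Moghaddass and Rudin (2015) writes the hazard of a machine as accumulated wear plus a transient term. It was proposed with two guarantees, convex training and root-$N$ efficiency. We show that both fail in general, and we determine the worst case. We use discrete time, unit baselines, bounded coefficients, and integer covariate vectors of dimension $P$ and bounded $\ell_1$ norm that follow a known finite Markov chain.

For some chains started from a fixed reading, the model is regular at every parameter and polynomially many lifetimes suffice. Yet unless NP = RP, no polynomial-time method can tell whether wear is below 1% or above 99% of the hazard, even given the exact total hazard. Under the randomized exponential time hypothesis, the time required is $2^{\Theta(P)}$. For other such chains the model is identifiable, but the minimax rate for the latent state is $N^{-2^{-\Theta(P)}}$, which is the slowest order possible. Started in equilibrium, the same chains admit a polynomial-time, root-$N$ consistent estimator.

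## 1. Introduction

An operator who sees the failure risk of a turbine rise must decide whether the machine is worn or is only passing through harsh conditions. Wear calls for repair, while harsh conditions will end. Moghaddass and Rudin (2015), hereafter MR, introduced a model for making this distinction from sensor records and failure times. Its hazard is a nondecreasing latent term $\mu$ plus a transient term $g$.

MR state that the penalized loss is strictly convex (their Proposition 1). They also state that maximum likelihood is consistent, asymptotically normal and efficient (their Theorem 1). A two-line example refutes the first statement, and the proof of the second relies on it. We ask whether a different estimator, or an added assumption of identifiability or regularity, could restore the guarantees. Our findings, for finite Markov covariates and bounded coefficients, are as follows.

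1. *Regularity does not make training tractable.* Every one-to-one Boolean circuit can be embedded in a model that is regular on its whole parameter space. The total hazard reveals the output of the circuit, and the split into $\mu$ and $g$ encodes the input. Under standard complexity assumptions, no efficient method finds the split in all such models.

2. *Identifiability does not give a usable rate.* With $P=7n+10$ sensors, there is an identifiable model in which no estimator of the latent state converges uniformly faster than $N^{-1/2^{n+1}}$. For 45 sensors this is $N^{-1/64}$.

3. *Both bounds have the right order.* Grid search solves the first family in time $2^{O(P)}$. Maximum likelihood has a rate exponent of at least $2^{-O(P)}$ in every identifiable model with integer readings of bounded $\ell_1$ norm.

4. *The start-up causes both difficulties.* If only the initial distribution of our chains is changed, to equilibrium, a closed-form estimator works.

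Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the results, and the appendices prove them.

## 2. Related work

Three lines of work are relevant: hazard models with additive structure, computational lower bounds, and estimation under singular information.

The model of MR is related to the additive-multiplicative models of Lin and Ying (1995), whose asymptotic theory assumes a nonsingularity condition. Ridder and Woutersen (2003) remove a singularity of the mixed proportional hazard model through a condition near time zero. We know of no earlier computational lower bound for the model of MR, nor of a minimax bound for its parametric form.

The closest hardness result is that of Yi, Caramanis and Sanghavi (2014), who show that solving mixed linear equations is NP-hard. From that reduction we take the idea of storing a bit in the order of two coefficients. Their result does not require an identifiable or well-conditioned model. Zhang, Wainwright and Jordan (2014) derive a statistical–computational gap from a worst-case assumption, for estimators with sparse output on ill-conditioned designs. Blanc et al. (2025) obtain such gaps for Boolean concept classes. Zubia and Jansen (2026) show that *deciding* identifiability of hidden Markov models can be hard. Our passage from unique witnesses to one-to-one functions follows Grollmann and Selman (1988).

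Slow rates under singular information are studied by Rotnitzky et al. (2000), Ho and Nguyen (2019) and Yang and Wu (2026). Repeated squaring is the classical way to obtain an exponentially large Łojasiewicz exponent [Solernó (1991); Basu and Mohammad-Nezhad (2024)], and we use it too.

What is new here is (i) a way to realize these constructions as covariate chains using only linearly many sensors, and (ii) a device that keeps the model identifiable at *every* parameter, not only at the hard ones. The device uses Prony's moment argument, and it reveals the hidden coefficients whenever a constraint is violated.

## 3. The latent state hazard model

We use the discrete model that MR fit, with unit time step and unit baselines. The notation is:

- $N$ and $P$: the numbers of lifetimes and of sensors.
- $\theta=(\alpha_0,\alpha,\beta_0,\beta)\in\mathbb R^{2P+2}$, with $a_j=e^{\alpha_j}$ and $b_j=e^{\beta_j}$.
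- $\Theta_M=[-M,M]^{2P+2}$, and $\|\cdot\|$ is the maximum norm.
- $A(x)=e^{\alpha_0+\alpha^\top x}$, $B(x)=e^{\beta_0+\beta^\top x}$ and $F(x)=A(x)+B(x)$.

Given readings $x(1),x(2),\dots$, the hazard is
$$
\lambda(t)=\mu(t)+g(t),\qquad \mu(t)=\sum_{l\le t}B(x(l)),\qquad g(t)=A(x(t)).
$$
A unit that enters period $t$ fails in that period with probability $1-e^{-\lambda(t)}$. The data are $N$ independent copies of the failure time $T$ and the readings up to $T$. Their likelihood is $L_N(\theta)$.

A *design* is a known Markov chain for the readings, on a finite set $V\subset\mathbb Z^P$ of reachable states. We have $\lambda(1)=F(x(1))$, and a transition from $x$ to $y$ changes the hazard by
$$
D(x,y)=F(y)-A(x).\tag{1}
$$
The *hazard table* $\Phi(\theta)$ lists $F(x)$ for every possible initial state and $D(x,y)$ for every possible transition. Knowing it is the same as knowing the total hazard on every path, and hence the law of the data.

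A design is *identifiable* if $\Phi$ is one-to-one on $\mathbb R^{2P+2}$. It is *regular* if, in addition, the Fisher information
$$
I(\theta)=\mathbb E_\theta\sum_{t\le T}\frac{\nabla\lambda(t)\nabla\lambda(t)^\top}{e^{\lambda(t)}-1}
$$
is nonsingular at every $\theta$. This matrix is nonsingular exactly when the derivative of $\Phi$ is injective.

By a *cold-start design* we mean an irreducible aperiodic chain with $x(1)=0$ and a designated reading $x^*$ such that $\Pr(x(2)=x^*)\ge1/2$. On the path $(0,x^*)$, the latent state and its share of the hazard at time 2 are
$$
\mu^*(\theta)=B(0)+B(x^*),\qquad R(\theta)=\frac{\mu^*(\theta)}{\mu^*(\theta)+A(x^*)}.
$$

## 4. Properties and inference

### 4.1. Nonconvexity of the loss function

MR minimize $-\log L_N+C_1\|\alpha\|_2^2+C_2\|\beta\|_2^2$. Take $P=1$ and $N$ lifetimes with $T=1$ and $x(1)=1$. With zero intercepts and $\alpha=-\beta=t$, the loss is
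$$
-N\log\bigl(1-e^{-2\cosh t}\bigr)+(C_1+C_2)t^2 .
$$
Its second derivative at $0$ is $2(C_1+C_2)-2N/(e^2-1)$, which is negative once $N>(e^2-1)(C_1+C_2)$.

The proof in MR infers that $1-e^{-\lambda}$ is concave in $\theta$ from the convexity of $\lambda$, and this does not follow. Their conditions (C0) and (C5), identifiability and positive information, are then deduced from strict convexity.

### 4.2. Model training

A *circuit of size $n$* has $n$ inputs and NAND gates in total. It is *one-to-one* if distinct inputs give distinct output strings.

**Theorem 1.** *From a one-to-one circuit $\Gamma$ of size $n$ with one marked wire, one can construct in polynomial time a cold-start design with $P=\Theta(n)$ and $\|x\|_1\le10$ that has the following properties.*

*(i) The design is regular. For every $M$ there is a constant $C_M$, independent of the circuit, such that*
$$
\|\theta-\theta'\|\le C_M\|\Phi(\theta)-\Phi(\theta')\|\qquad(\theta,\theta'\in\Theta_M).\tag{2}
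$$
*The maximum likelihood estimator over $\Theta_M$ is asymptotically normal and efficient at interior points. For $N\ge2$ it satisfies*
$$
\sup_{\theta\in\Theta_M}\mathbb E_\theta\|\hat\theta-\theta\|^2\le C_MP^4\frac{\log N}{N}.
$$

*(ii) For every input $\zeta$ there is a $\theta_\zeta\in\Theta_{14}$ whose hazard table is rational and computable in polynomial time from $\Gamma$ and $\Gamma(\zeta)$. We have $R(\theta_\zeta)<0.01$ if the marked wire carries 1 on input $\zeta$, and $R(\theta_\zeta)>0.99$ if it carries 0.*

For these designs, then, the asymptotic theorem of MR is true. Consider the following *attribution problem*. An algorithm receives such a design, the exact table $\Phi(\theta_\zeta)$, and as many lifetimes as it requests. It must decide whether $R(\theta_\zeta)>1/2$ and be correct with probability at least $2/3$. It need not output a parameter.

**Corollary 1.** *There is an absolute constant $\kappa>0$ such that the following hold.*

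*(a) Unless NP = RP, no randomized polynomial-time algorithm solves the attribution problem. Nor does one find, with probability $2/3$ from $N=P^5$ lifetimes drawn under $\theta_\zeta$, a point of $\Theta_{14}$ whose log-likelihood is within $\kappa N/P^3$ of the maximum over $\Theta_{14}$.*

*(b) Assume the randomized exponential time hypothesis: for some $\delta>0$, no randomized algorithm decides 3-SAT on $k$ variables in time $O(2^{\delta k})$. Then for some $\delta'>0$, the attribution problem cannot be solved in time $O(2^{\delta'P})$. Unconditionally, time $2^{O(P)}$ suffices in these designs to estimate any $\theta\in\Theta_{14}$ to any fixed accuracy with probability $2/3$.*

*(c) Assume that one-to-one one-way functions exist, secure against polynomial-size circuits. Then there is one fixed sequence of these designs for which, with $\zeta$ uniform, polynomial-size circuits have negligible advantage over a random guess in the attribution problem.*

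Part (c) shows that unlimited preprocessing of the design does not help, provided its result has polynomial size. The proofs are in Appendix C.

### 4.3. Asymptotic properties

**Theorem 2.** *(i) There is an absolute constant $\kappa>0$ such that, for every $n\ge1$, some identifiable cold-start design with $P=7n+10$ and $\|x\|_1\le4$ satisfies*
$$
\inf_{\hat\mu}\ \sup_{\theta\in\Theta_{14}}\mathbb E_\theta|\hat\mu-\mu^*(\theta)|\ \ge\ \kappa N^{-1/2^{n+1}}\qquad\text{for all }N\ge1.
$$
*Its Fisher information is singular at an interior point of $\Theta_{14}$.*

*(ii) For every identifiable design with $\|x\|_1\le K$, where $K$ is a positive integer, the maximum likelihood estimator over $\Theta_M$ satisfies*
$$
\sup_{\theta\in\Theta_M}\mathbb E_\theta\|\hat\theta-\theta\|\le C\Bigl(\frac{\log N}{N}\Bigr)^{1/(2L)},\qquad L=(16K+16)^{16P+30},
$$
*for $N\ge2$. Here $C$ depends on the design and on $M$.*

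Since $\mu^*$ is Lipschitz in $\theta$, the worst minimax exponent for the latent state is $2^{-\Theta(P)}$. In part (i), reaching the fixed accuracy $\kappa/2$ takes at least $2^{2^{n+1}}$ lifetimes. At the singular point, the limiting covariance $I(\theta)^{-1}$ asserted by MR does not exist. The proof is in Appendix D.

### 4.4. Designs that avoid both difficulties

Form a graph with a root and two vertices $F_x$ and $A_x$ for each state $x$. Join the root to $F_x$ if $x$ is a possible initial state. Join $A_x$ to $F_y$ if $x\to y$ is a possible transition. Call the design *anchored* if this graph is connected.

**Proposition 1.** *(a) An anchored design whose states affinely span $\mathbb R^P$ is regular and has a closed-form root-$N$ consistent estimator. A design is anchored if every state is a possible initial state, or if every state can follow itself.*

*(b) A design that is not anchored and has affinely independent states is not identifiable.*

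*(c) If the chains of Theorems 1 and 2(i) are started in equilibrium, they are anchored and their states affinely span $\mathbb R^P$. For fixed $M$, any $\theta\in\Theta_M$ can then be estimated to accuracy $\varepsilon$, with probability $2/3$, using time and samples polynomial in $P$ and $1/\varepsilon$.*

The proof is in Appendix E.

## 5. Concluding remarks

The latent state can be hard to recover even when the total hazard is known exactly. A general guarantee of efficient training therefore needs an assumption on the covariate process that goes beyond identifiability and nonsingular information. For finite chains with affinely spanning states, anchoring gives a direct estimator, and it can be checked before any failure is observed.

Our designs are worst-case constructions, and the constant in (2) comes from compactness and is not explicit. The results do not show that the turbine fits in MR are inaccurate. We leave open whether polynomial-time estimation is possible for all stationary covariate processes with continuous readings.

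## Appendix A. Estimating the hazard table

**Lemma 1.** *Suppose that $\|x\|_1\le K$ on $V$ and that $\Phi$ has $m$ entries. Suppose that each initial state and each transition is the end of a path from time 1 that has at most $\ell$ readings and probability at least $q$. There is a $C=C(K,\ell,M)$ such that the following hold for $\theta\in\Theta_M$, $N\ge2$ and $\tau\ge0$.*

*(a) An estimator $\hat\Phi$ computed from path counts is root-$N$ consistent. With probability at least $1-1/N$,*
$$\|\hat\Phi-\Phi(\theta)\|\le Cq^{-1}\sqrt{\log(mN)/N}.$$

*(b) With probability at least $1-C/N$, every $\theta'\in\Theta_M$ with $\log L_N(\theta')\ge\log L_N(\theta)-\tau$ satisfies*
$$\|\Phi(\theta')-\Phi(\theta)\|^2\le C\,\frac{P\log N+\tau}{qN}.$$

*Proof.* On $\Theta_M$, the values of $A$ and $B$ lie in $[1/C,C]$. Hence $T$ has geometric tails, $\Phi$ is $C$-Lipschitz, and the log-likelihood of one lifetime is $CT^2$-Lipschitz.

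Let $\gamma$ be a path with $t\le\ell$ readings and probability $q_\gamma\ge q$. The event that a unit follows $\gamma$ and has $T>t$ has probability $q_\gamma S_\gamma$, where
$$S_\gamma=\exp\Bigl(-\sum_{l\le t}\lambda(l)\Bigr)\ge1/C.$$
Each entry of $\Phi$ is a first or second difference of $-\log S_\gamma$ along the prefixes of one such path.

For (a), divide the frequency of each event by $q_\gamma$, clip the result to $[1/C,1]$, and take these differences. Hoeffding's inequality and a union bound give the claim.

For (b), let $H^2(\theta,\theta')=\sum(\sqrt{p_\theta}-\sqrt{p_{\theta'}})^2$ be the squared Hellinger distance for one lifetime. The same events give
$$
H^2(\theta,\theta')\ge q\max_\gamma\bigl(\sqrt{S_\gamma}-\sqrt{S'_\gamma}\bigr)^2\ge q\|\Phi(\theta)-\Phi(\theta')\|^2/C.
$$
Take a grid of mesh $N^{-2}$ in $\Theta_M$. The logarithm of its size is at most $CP\log N$. By Markov's inequality, $\sum_iT_i^2\le N^2$ with probability at least $1-C/N$. On that event, the grid point $\theta''$ nearest to $\theta'$ has $\log L_N(\theta'')\ge\log L_N(\theta)-\tau-C$.

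For a fixed grid point, Markov's inequality applied to the square root of the likelihood ratio bounds the probability of this last inequality by
$$\exp\{(\tau+C)/2-NH^2(\theta,\theta'')/2\}.$$
A union bound gives $NH^2(\theta,\theta'')\le C(P\log N+\tau)$, except with probability $1/N$. The Lipschitz bound on $\Phi$ transfers the conclusion to $\theta'$. ∎

## Appendix B. Building a design

### B.1. Observing a chosen list of increments

Start with *base* sensors, with unit vectors $e_i$, and *probe* sensors, with unit vectors $\hat e_i$. Let $\vartheta$ collect their coefficients and the two intercepts. Fix:

- a set $X\ni0$ of integer readings supported on the base sensors, with $\|x\|_1\le8$;
- the set $W$ of shifts $k\hat e_i$, where $k\in\{-1,0,1,2\}$ and $\hat e_i$ ranges over the probes;
- a list $E$ of ordered pairs from $X+W$ that contains $(0,0)$.

Put $\Psi(\vartheta)=\bigl(F(0),(D(f))_{f\in E}\bigr)$. We now make all pairs in $E$ reachable without revealing more about $\vartheta$.

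Add new sensors with unit vectors $u_x,v_x$ for $x\in X$, and $\bar u_w,\bar v_w$ for $w\in W\setminus\{0\}$. The transitions are the pairs in $E$ and the steps of the routes
$$
0\to u_x\to x\to v_x\to0,
$$
$$
0\to\bar u_w\to u_x+w\to x+w\to v_x+w\to\bar v_w\to0.
$$
The chain starts at 0. From a nonzero state it moves to a uniformly chosen successor. From 0 it moves to a designated successor $x^*$ with probability $1/2$, and otherwise to a uniformly chosen successor. This is a cold-start design, and $\Psi$ is part of its table $\Phi$.

Let $h=3^{-12}$. Call $\vartheta$ *balanced* if $a_0=b_0=h$, all its other coefficients lie in $[-\log3,\log3]$, and each probe has equal $\alpha$ and $\beta$ coefficients.

**Lemma 2.** *(a) On $\Theta_M$,*
$$\|\theta-\theta'\|\le C_M\bigl(\|\vartheta-\vartheta'\|+\|\Phi(\theta)-\Phi(\theta')\|\bigr).$$

*(b) Every balanced $\vartheta$ extends to an interior point of $\Theta_{14}$ at which the increments along the added routes are rational constants that do not depend on $\vartheta$.*

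*Proof.* (a) Given $\vartheta$, the four increments of the first route determine $F(u_x)$, $A(u_x)$, $F(v_x)$ and $A(v_x)$ by (1). The increments
$$D(0,\bar u_w),\quad D(\bar u_w,u_0+w),\quad D(v_0+w,\bar v_w),\quad D(\bar v_w,0)$$
then determine $F$ and $A$ at $\bar u_w$ and $\bar v_w$. Form $B=F-A$ and take logarithms. Each step is Lipschitz with a constant depending only on $M$.

(b) For a shift $w$, put $\omega=e^{\alpha^\top w}=e^{\beta^\top w}\in[1/9,9]$. Choose the new coefficients to give the following values.

| Reading | $A$ | $F=A+B$ |
|---|---|---|
| $u_x$ | $F(x)$ | $3^9h$ |
| $v_x$ | $3^{-9}h$ | $A(x)$ |
| $\bar u_w$ | $3^9\omega h$ | $3^{12}h$ |
| $\bar v_w$ | $3^{-12}h$ | $3^{-9}\omega h$ |

For $x\in X$, both $A(x)/h$ and $B(x)/h$ lie in $[3^{-8},3^8]$. So all new values of $A/h$ and $B/h$ lie in $[3^{-12},3^{12}]$, and $12\log3<14$. Shifting a reading by $w$ multiplies both $A$ and $B$ by $\omega$. Hence the first and last increments of each route are constants, and all the others are zero. ∎

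### B.2. Probes

The entries $F(0)$ and $D(0,0)=B(0)$ determine the intercepts. Given these, $D(x,x)$ determines $B(x)$, and $D(x,0)$ determines $A(x)$. We use two kinds of entries in $E$.

- To *expose* sensor $i$, include $(e_i,e_i)$ and $(e_i,0)$. These determine $\alpha_i$ and $\beta_i$.
- To *tie* sensor $i$ to its probe, include $(\hat e_i-e_i,0)$ and $(\hat e_i+e_i,\hat e_i+e_i)$. These determine $\hat\alpha_i-\alpha_i$ and $\hat\beta_i+\beta_i$, where hats denote the probe's coefficients.

For a pair $f=(x,y)$ from $X$, write $f+w=(x+w,y+w)$. Then
$$
D(f+k\hat e_i)=B(y)\,\hat b_i^{\,k}-\bigl(A(x)-A(y)\bigr)\,\hat a_i^{\,k}.\tag{3}
$$
If $D(f)=0$ and $\hat a_i=\hat b_i$, all these entries vanish, whatever the common value is. The next lemma shows that they reveal the probe as soon as $D(f)\ne0$.

**Lemma 3.** *Suppose that $\vartheta$ and $\vartheta'$ have the same intercepts. Suppose that they give the same increments on the ties of sensor $i$, on two pairs $(z,e_i)$ and $(z,-e_i)$, and on $f+k\hat e_i$ for $k=-1,0,1,2$. If $D(f)\neq0$, then they agree on sensor $i$ and on its probe.*

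*Proof.* The difference
$$
D(z,e_i)-D(z,-e_i)=2a_0\sinh\alpha_i+2b_0\sinh\beta_i\tag{4}
$$
is strictly increasing in both coefficients. So $\alpha_i-\alpha_i'$ and $\beta_i'-\beta_i$ have the same sign, with zero counted as a sign. By the ties, these two numbers equal $\hat\alpha_i-\hat\alpha_i'$ and $\hat\beta_i-\hat\beta_i'$. It is therefore enough to show $\hat b_i=\hat b_i'$.

The entries (3) are four consecutive moments of the signed measure
$$\nu=B(y)\delta_{\hat b_i}-(A(x)-A(y))\delta_{\hat a_i}.$$
The measure $\nu-\nu'$ has at most four atoms, all at positive points. So $\nu=\nu'$ by the Vandermonde determinant.

The point $\hat b_i$ is an atom of $\nu$, since its mass is either $B(y)>0$ or $D(f)\ne0$. Likewise $\hat b_i'$ is an atom of $\nu'$. If $\hat b_i\neq\hat b_i'$, it follows that $\hat b_i=\hat a_i'$ and $\hat b_i'=\hat a_i$. Then $\hat\alpha_i-\hat\alpha_i'$ and $\hat\beta_i-\hat\beta_i'$ are nonzero and have opposite signs, a contradiction. ∎

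## Appendix C. Proofs of Theorem 1 and Corollary 1

### C.1. The design

Encode the wire values 1 and 0 by signs $\sigma_i=+1$ and $\sigma_i=-1$. Give each gate one auxiliary sign. For a gate $G$ with inputs $i,j$, output $k$ and auxiliary sign $l$, the equation
$$
\sigma_i+\sigma_j+2\sigma_k-\sigma_l-1=0\tag{5}
$$
holds exactly when $k$ is the NAND and $l$ is the XOR of the inputs. Thus the solutions of all the equations (5) correspond bijectively to the inputs of $\Gamma$.

Call wires and auxiliary signs *bits*. Use one base sensor and one probe for each bit, and two more base sensors $s$ and $c$. Put
$$z_G=e_i+e_j+2e_k-e_l-e_s.$$
Let $E_0$ consist of the pairs
$$
(e_s,0),\qquad(e_c,\pm e_s),\qquad(e_c,\pm e_i)\ \text{ for each bit }i,\qquad(e_s,z_G)\ \text{ for each gate }G.
$$
Let $x^*$ be 8 times the unit vector of the marked wire. Let $X$ consist of $x^*$ and the readings in $E_0$. The list $E$ contains:

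- $(0,0)$ and $(0,x^*)$;
- the pairs that expose $s$, $c$ and the output wires;
- the ties of every bit;
- $f+w$ for all $f\in E_0$ and $w\in W$.

Apply the construction of Appendix B. Then $P=\Theta(n)$, there are $O(P^2)$ states and transitions, and every state has $O(P)$ successors. Each transition is the end of a path with at most seven readings and at most three random choices. So Lemma 1 applies with $K=10$, $\ell=7$ and $q^{-1}=O(P^3)$.

### C.2. Proof of Theorem 1(ii)

Let $\sigma$ be the solution of (5) for the input $\zeta$. Take the balanced $\vartheta$ with
$$
(a_s,b_s)=(2,\tfrac12),\qquad(a_c,b_c)=(\tfrac52,1),\qquad a_i=b_i^{-1}=\hat a_i=\hat b_i=2^{\sigma_i},
$$
and extend it by Lemma 2(b).

Substitution gives $D=0$ on $E_0$, and by (3) also on all shifts of $E_0$. The ties are constant, and $D(0,x^*)=h(2^8+2^{-8}-1)$. So the only entries that depend on $\zeta$ are those that expose the output wires.

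If $\sigma_*$ is the sign of the marked wire, then
$$
R=\frac{1+2^{-8\sigma_*}}{1+2^8+2^{-8}}.
$$
This is below $0.01$ for $\sigma_*=1$ and above $0.99$ for $\sigma_*=-1$. ∎

### C.3. Proof of Theorem 1(i)

In this subsection $\vartheta$ is arbitrary, and need not be balanced.

**Step 1: vanishing increments encode a computation.** Suppose that $D=0$ on $(e_s,0)$ and $(e_c,\pm e_s)$. The first equation gives $a_s=1+b_0/a_0>1$. The function $\phi(t)=F(te_s)$ is strictly convex, and $\phi(1)=\phi(-1)$. Hence $\phi(t)>\phi(0)$ for every nonzero integer $t$.

Suppose also that $D(e_c,\pm e_i)=0$, that is,
$$
a_0a_i+b_0b_i=A(e_c)=a_0/a_i+b_0/b_i .
$$
The last expression is strictly convex on the segment defined by the first equation, so there are at most two solutions $(a_i,b_i)$. The points $(a_s,b_s)$ and $(1/a_s,1/b_s)$ are two distinct solutions. Therefore
$$
(\alpha_i,\beta_i)=\sigma_i(\alpha_s,\beta_s),\qquad\sigma_i=\operatorname{sign}\alpha_i,\qquad \alpha_i\neq0.\tag{6}
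$$

Finally, suppose that (6) holds for the bits of a gate $G$ and that $D(e_s,z_G)=0$. Then
$$\phi(\sigma_i+\sigma_j+2\sigma_k-\sigma_l-1)=A(e_s)=\phi(0),$$
so (5) holds.

**Step 2: the derivative is injective.** The *block* of bit $i$ consists of the ten coordinates for the intercepts and for $s$, $c$, $i$ and the probe of $i$. The *block map* lists $F(0)$, $D(0,0)$, the entries that expose $s$ and $c$, the ties of $i$, and the shifts by $k\hat e_i$ of
$$(e_s,0),\qquad(e_c,e_s),\qquad(e_c,\pm e_i).$$
It is the same smooth map on $\mathbb R^{10}$ for every bit and every circuit. We claim that its derivative is injective everywhere.

Suppose that a nonzero tangent vector is annihilated. Its components for the intercepts, $s$ and $c$ vanish. By the ties, its components for $(\alpha_i,\hat\alpha_i,\beta_i,\hat\beta_i)$ have the form $(\xi,\xi,-\eta,\eta)$.

The pairs $(e_c,\pm e_i)$ give
$$a_0a_i\xi=b_0b_i\eta,\qquad a_0\xi/a_i=b_0\eta/b_i.$$
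So $\xi$ and $\eta$ are nonzero and have the same sign. Multiplying the two equations gives $a_0\xi=b_0\eta$.

Let $(x,y)$ be $(e_s,0)$ or $(e_c,e_s)$. Differentiating (3) for $k=\pm1$ gives
$$B(y)\,\hat b_i^{\pm1}\eta=(A(x)-A(y))\,\hat a_i^{\pm1}\xi.$$
Thus $A(x)>A(y)$, and multiplying the two equations gives $B(y)/b_0=(A(x)-A(y))/a_0$. For the two pairs this reads $1=a_s-1$ and $b_s=a_c-a_s$. Hence $a_c>2$.

On the other hand,
$$
D\bigl((e_c,e_i)+\hat e_i\bigr)=b_0b_i\hat b_i+a_0\hat a_i(a_i-a_c),
$$
$$
D\bigl((e_c,-e_i)-\hat e_i\bigr)=b_0(b_i\hat b_i)^{-1}+a_0\hat a_i^{-1}(a_i^{-1}-a_c).
$$
The product $b_i\hat b_i$ has zero derivative along our vector. So these two entries have zero derivative only if $2a_i=a_c$ and $2/a_i=a_c$. That forces $a_c=2$, a contradiction.

**Step 3: a bound uniform over circuits.** We show that $\|\vartheta-\vartheta'\|\le C_M\|\Psi(\vartheta)-\Psi(\vartheta')\|$ when all coordinates lie in $[-M,M]$. If this fails, there are one-to-one circuits $\Gamma_r$ and parameters $\vartheta_r\neq\vartheta_r'$ with
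$$
\|\Psi(\vartheta_r)-\Psi(\vartheta_r')\|\,/\,\|\vartheta_r-\vartheta_r'\|\to0 .
$$
In particular the numerator tends to zero. Choose a bit $i=i_r$ whose block attains $\|\vartheta_r-\vartheta_r'\|$.

We pass to subsequences repeatedly. Any bounded number of coordinates can be made to converge. Each pair in $E_0$ involves at most five sensors and, up to relabeling, has one of finitely many forms.

If $\|\vartheta_r-\vartheta_r'\|\to0$, the normalized block differences converge to a unit vector annihilated by the derivative of the block map. This contradicts Step 2. So we may assume that the two blocks have different limits. The limits agree on the intercepts, $s$ and $c$, and therefore differ on $i$ or its probe.

Suppose that, along a subsequence, some $f_r\in E_0$ has $|D(f_r)|$ bounded away from zero under $\vartheta_r$. Adjoin the sensors of $f_r$ to the block and pass to the limit. Lemma 3 shows that the limits agree on $i$ and its probe, a contradiction. Hence $\max_{f\in E_0}|D(f)|\to0$ under $\vartheta_r$, and so also under $\vartheta_r'$.

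Let $\sigma^{(r)}$ and $\sigma'^{(r)}$ be the sign vectors of the $\alpha$ coefficients of the bits, counting zero as positive. For large $r$, both satisfy every equation (5), and they agree on every output wire. To see this, suppose otherwise, choose an offending gate or output wire for each $r$, and pass to the limit on its sensors. By (6) the limiting $\alpha$ coefficients are nonzero, so the signs converge. An offending gate then contradicts Step 1. An offending output contradicts the fact that output wires are exposed.

Since $\Gamma_r$ is one-to-one, $\sigma^{(r)}=\sigma'^{(r)}$ for large $r$. By (6), the two limits agree on sensor $i$. By the ties, they agree on its probe. This contradiction proves the bound.

**Step 4: conclusion.** Step 3 and Lemma 2(a) give (2). Since $M$ is arbitrary, $\Phi$ and its derivative are injective everywhere. Lemma 1(b) with $\tau=0$ gives the risk bound, and hence consistency.

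The probabilities are positive and smooth in $\theta$, the information is continuous, and the log-likelihood has the square-integrable Lipschitz constant $CT^2$. Together with consistency and nonsingular information, these conditions give $\sqrt N(\hat\theta-\theta)\Rightarrow\mathcal N(0,I(\theta)^{-1})$ at interior points [van der Vaart (1998), Lemma 7.6 and Theorem 5.39]. ∎

### C.4. Proof of Corollary 1

Given $\Gamma(\zeta)$, we can compute the hazard table without knowing $\zeta$. All hazards are at least $h$. So we can simulate a lifetime, to total variation error $2^{-j}$, in time polynomial in $P$ and $j$. An algorithm for the attribution problem therefore predicts the marked wire from $\Gamma(\zeta)$.

(a) Let $\varphi$ be a formula on $k$ variables with exactly one satisfying assignment $\zeta^*$. The circuit
$$
\Gamma(\zeta)=\bigl(\varphi(\zeta),\ \zeta_1\wedge\neg\varphi(\zeta),\dots,\zeta_k\wedge\neg\varphi(\zeta)\bigr)
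$$
is one-to-one and has size linear in that of $\varphi$. Moreover $\Gamma(\zeta^*)=(1,0,\dots,0)$. Marking each input in turn and taking majority votes recovers $\zeta^*$. A randomized polynomial-time algorithm that finds unique satisfying assignments implies NP = RP [Valiant and Vazirani (1986)].

For the second claim, apply Lemma 1(b) with $\tau=\kappa N/P^3$, and then (2). Except with probability $C/N$, an approximate maximizer has squared error at most $C(\kappa+P^{-1}\log P)$. For small $\kappa$ and large $P$ this is below $(\log2)^2$. The sign of the marked wire's $\alpha$ coefficient then solves the attribution problem.

(b) We use two published results.

- For every $\varepsilon>0$, a 3-CNF on $k$ variables can be written, in time $2^{\varepsilon k}\mathrm{poly}(k)$, as a disjunction of at most $2^{\varepsilon k}$ 3-CNFs on the same variables, each with $O_\varepsilon(k)$ clauses [Impagliazzo, Paturi and Zane (2001)].
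- If 3-SAT with at most one solution has randomized $O(2^{\varepsilon k})$ algorithms for every $\varepsilon>0$, then so does 3-SAT [Calabro et al. (2008)].

Suppose that the attribution problem has $O(2^{\delta'P})$ algorithms for every $\delta'>0$. Sparsify a formula that has at most one solution. Each piece has at most one solution and gives $P=O_\varepsilon(k)$. Run the reduction in (a) on each piece, with a time limit, and check its output. For small $\delta'$ the total time is $O(2^{3\varepsilon k})$, which contradicts the hypothesis.

For the upper bound, Lemma 1(a) estimates $\Phi$ to accuracy $\varepsilon$ from polynomially many lifetimes. Search a grid of mesh $\varepsilon$ in $\Theta_{14}$ for the point whose table is closest to $\hat\Phi$. By (2), its error is $O(\varepsilon)$. The grid has $(C/\varepsilon)^{2P+2}$ points.

(c) Let $\psi$ be a one-to-one one-way function. Take $\Gamma(\zeta_1,\zeta_2)=(\psi(\zeta_1),\zeta_2)$, and mark an internal wire that computes $\langle\zeta_1,\zeta_2\rangle\bmod2$. For uniform inputs, polynomial-size circuits have negligible advantage in predicting this bit from the output [Goldreich and Levin (1989)]. ∎

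## Appendix D. Proof of Theorem 2

### D.1. The design

Use base sensors $s,1,\dots,n$ and one probe $\hat e_1$. Set $e_{n+1}=0$ and $\alpha_{n+1}=0$. Let $E_0$ consist of
$$
(e_s,0),\qquad(e_s+e_{i+1},\pm e_i)\quad(1\le i\le n).
$$
Let $X$ be the set of the $3n+1$ readings in these pairs. The list $E$ contains $(0,0)$, the pairs that expose $s$, the ties of sensor 1, and all shifts of $E_0$.

Apply the construction of Appendix B with $x^*=\bar u_{\hat e_1}$. Then $\|x\|_1\le4$ and
$$P=(n+2)+2(3n+1)+6=7n+10.$$

### D.2. Identifiability

By Lemma 2(a), it is enough to show that $\Psi$ determines $\vartheta$. It determines the intercepts and the coefficients of $s$.

Suppose that $D(f)\ne0$ for some $f\in E_0$. Lemma 3 determines sensor 1 and the probe. Once sensor $i<n$ is known, the entry
$$D(e_s+e_{i+1},e_i)=F(e_i)-a_0a_sa_{i+1}$$
determines $\alpha_{i+1}$. Equation (4) for sensor $i+1$ then determines $\beta_{i+1}$. So all sensors are determined.

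Suppose instead that $D=0$ on $E_0$. Then $a_0a_s=a_0+b_0$. Averaging the two equations for sensor $i$ gives
$$
a_0\cosh\alpha_i+b_0\cosh\beta_i=(a_0+b_0)e^{\alpha_{i+1}}.
$$
Starting from $\alpha_{n+1}=0$, downward induction gives $\alpha_i=\beta_i=0$ for all $i$. The ties then determine the probe.

### D.3. The lower bound

For $0\le\varepsilon\le1/2$, take the balanced parameter with
$$
(a_s,b_s)=(2,1),\qquad a_i=b_i^{-1}=\frac{1+\varepsilon^{2^{i-1}}}{1-\varepsilon^{2^{i-1}}},\qquad\hat a_1=\hat b_1=a_1.
$$
Extend it to $\theta(\varepsilon)$ by Lemma 2(b).

For $i<n$ we have $a_i+1/a_i=2a_{i+1}$. So the only entries of $\Phi$ that vary with $\varepsilon$ are the shifts of $(e_s,\pm e_n)$. They equal
$$a_1^k\cdot\frac{4h\,\varepsilon^{2^n}}{1-\varepsilon^{2^n}},\qquad k\in\{-1,0,1,2\}.$$
Since $1\le a_1\le3$,
$$
\|\Phi(\theta(\varepsilon))-\Phi(\theta(0))\|\le\varepsilon^{2^n}.\tag{7}
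$$
The curve has nonzero derivative at $\varepsilon=0$, so $I(\theta(0))$ is singular.

By (7), the two hazards at time $t$ differ by at most $t\varepsilon^{2^n}$ on every path. Both are at least $h$. The failure indicator in one period is a function of a Poisson variable with mean $\lambda$. So the Kullback–Leibler divergence for that period is at most $(\lambda-\lambda')^2/h$. By the chain rule, the divergence for one lifetime is at most
$$
h^{-1}\,\mathbb E[T^3]\,\varepsilon^{2^{n+1}}\le C\varepsilon^{2^{n+1}},
$$
where $C$ is absolute.

Take $\varepsilon=\kappa_0N^{-1/2^{n+1}}$ with $\kappa_0=\min\{1/2,\,1/(2C)\}$. The two samples then have divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

The table in Lemma 2 gives $\mu^*(\theta(\varepsilon))=h+1-a_1/27$. So the two latent states differ by at least $2\varepsilon/27$. By Le Cam's two-point bound, every estimator has risk at least $\varepsilon/54$ at one of the two points. This proves (i).

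### D.4. The upper bound

We use Theorem 1 of Basu and Mohammad-Nezhad (2024), specialized to polynomials. Let a compact set in $\mathbb R^k$ be defined by polynomial equations and inequalities of degree at most $d\ge2$. Let $f_1,f_2$ be polynomials of degree at most $d$ such that $f_2=0$ wherever $f_1=0$ on this set. Then $|f_2|^L\le C|f_1|$ on the set, for some $C$ and with $L=(8d)^{2(k+7)}$.

Take as variables the $k=8P+8$ numbers $e^{\pm\theta_j}$ and $e^{\pm\theta_j'}$. The set corresponding to $\Theta_M\times\Theta_M$ is compact, and it is defined by linear inequalities and quadratic equations. Put
$$
f_1=\|\Phi(\theta)-\Phi(\theta')\|_2^2,\qquad f_2=\sum_j\bigl(e^{\theta_j}-e^{\theta_j'}\bigr)^2.
$$
These are polynomials of degree at most $d=2K+2$. Identifiability gives the condition on their zeros. Hence
$$\|\theta-\theta'\|^{2L}\le C\|\Phi(\theta)-\Phi(\theta')\|^2$$
with the stated $L$. Every design satisfies the hypotheses of Lemma 1 for some $\ell$ and $q$, so Lemma 1(b) proves (ii). ∎

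## Appendix E. Proof of Proposition 1

(a) Assign the values $0$, $F(x)$ and $A(x)$ to the root, $F_x$ and $A_x$. By (1), the entries of $\Phi$ are the differences of these values across the edges of the graph. Signed sums along a spanning tree therefore recover every $F(x)$ and $A(x)$.

Linear least squares fits of $\log A(x)$ and $\log(F(x)-A(x))$ on $(1,x)$ then return $\theta$. This is a smooth left inverse of $\Phi$, so the design is regular. Applied to $\hat\Phi$, it gives a root-$N$ consistent estimator by the delta method.

If every state is a possible initial state, every $F_x$ is joined to the root, and every $A_x$ is joined to some $F_y$. If every state can follow itself, $A_x$ is joined to $F_x$, and connectivity follows because all states are reachable.

(b) Add a small nonzero constant to all values in a component that does not contain the root. The table is unchanged, and $A$ and $F-A$ remain positive. By affine independence, the new values come from another parameter.

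(c) In these chains, any state can be reached from any other within ten steps, and every transition has probability at least $1/(2|V|)$. So every equilibrium probability is at least $(2|V|)^{-11}$, and $|V|=O(P^2)$. In particular, every state is a possible initial state. Lemma 1(a) applies with $\ell=2$ and $1/q$ polynomial in $P$.

The table now contains every $F(x)$, and $A(x)=F(y)-D(x,y)$ for any successor $y$ of $x$. The states include 0 and every unit vector $e_j$, so they affinely span $\mathbb R^P$. The formulas
$$\alpha_0=\log A(0),\qquad\alpha_j=\log A(e_j)-\log A(0),$$
and their analogues for $B=F-A$, recover $\theta$. After clipping $A$ and $B$ to their known ranges, these formulas are Lipschitz with a constant depending only on $M$. ∎
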